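# Strong convergence of the descent modified Polak–Ribière–Polyak method for sufficiently smooth functions, and a counterexample with Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhou and Li proved that their modified Polak–Ribière–Polyak (MPRP) method with an Armijo-type line search satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We study when the whole gradient sequence tends to zero, with no change to the direction or the line search. If the level set is bounded and the third derivative is locally Lipschitz continuous, we prove that $\|g_k\|^2\le C\,(f(x_k)-\lim_j f(x_j))$ for every $k$. Hence all accumulation points are stationary. No convexity, Łojasiewicz inequality or restart is used. The extra smoothness is needed only near stationary accumulation points. A Lipschitz Hessian suffices there unless the Hessian has the eigenvalue $-2\delta$, where $\delta$ is the line search constant. Some extra hypothesis is necessary: for all values of the parameters, we construct a coercive function of three variables with Lipschitz gradient on which $\limsup\|g_k\|\ge1$.

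*Keywords:* MPRP method; Armijo-type line search; strong convergence; non-convex minimization; counterexample.

## 1. Introduction

Non-linear conjugate gradient methods store only a few vectors, which makes them a standard tool for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

when $n$ is large. Here $f$ is continuously differentiable and $g=\nabla f$. These methods generate points $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and we use the Euclidean norm. The Polak–Ribière–Polyak (PRP) method (Polak & Ribière, 1969; Polyak, 1969) takes

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}. \tag{1.2}$$

For non-convex $f$, most convergence theorems for such methods conclude that

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.3}$$

For bounded iterates, this says that one accumulation point is stationary. Strong convergence,

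$$\lim_{k\to\infty}\|g_k\|=0, \tag{1.4}$$

says that all of them are.

Powell (1984) showed that even (1.3) can fail for the PRP method. Gilbert & Nocedal (1992) restored (1.3) by replacing $\beta_k$ with its positive part, under Wolfe and sufficient descent conditions. Their proof shows that the unit directions change slowly once reversals are excluded. Grippo & Lucidi (1997) kept the PRP formula and obtained convergence from a special line search.

Zhang *et al.* (2006) added a third term to (1.2), so that $g_k^Td_k=-\|g_k\|^2$ for any step lengths. They backtracked from $\alpha=1$ until $f$ decreased by $\delta\alpha^2\|d_k\|^2$. For this MPRP method they proved (1.3), assuming a bounded level set and a Lipschitz gradient.

The closest later results reach (1.4) by changing the line search. Sun & Liu (2014) designed two new Armijo-type rules for this purpose. Li & Zhou (2014) reported strong convergence and a local linear rate with a search based on the standard Armijo inequality. Restarts that enforce descent and length conditions on the direction are another remedy, and they give complexity bounds (Chan-Renous-Legoubin & Royer, 2022). To our knowledge, the literature does not decide whether the original MPRP algorithm satisfies (1.4) on non-convex functions.

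This paper shows that the answer depends on the smoothness of $f$.

- If the level set is bounded and $f$ has a locally Lipschitz third derivative, then (1.4) holds. Moreover, $\|g_k\|^2$ is at most a constant times the decrease of $f$ that is still to come. Theorem 3.6 proves this under weaker, local conditions.
- Under the assumptions of Zhang *et al.* (2006) alone, (1.4) can fail in $\mathbb R^3$ for every choice of the parameters (Theorem 4.4).

Like Gilbert & Nocedal (1992), we follow the unit directions, but here reversals are allowed. When the steps are short compared with the gradient, the gradient norm can fall appreciably only at a reversal. The accepted and rejected trial steps force the third derivative along each search direction to be almost non-negative. A reversal changes the sign of this derivative, so it must almost vanish. This gives a summable bound on the fall of the gradient norm.

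Section 2 recalls the algorithm. Section 3 proves strong convergence, and Section 4 constructs the counterexample.

## 2. Algorithm

The MPRP direction is $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k-\theta_{k+1}y_k,\qquad \theta_{k+1}=\frac{g_{k+1}^Td_k}{\|g_k\|^2}, \tag{2.1}$$

with $\beta_{k+1}$ as in (1.2).

**ALGORITHM 2.1** (MPRP method; Zhang *et al.*, 2006)

**Step 0:** Fix $\rho,\delta\in(0,1)$ and $x_0\in\mathbb R^n$. Put $k=0$.

**Step 1:** Stop if $g_k=0$. Otherwise form $d_k$ as above.

**Step 2:** Take for $\alpha_k$ the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^2. \tag{2.2}$$

**Step 3:** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

We consider only infinite runs, so $g_k\ne0$ for all $k$. Set

$$G_k=\|g_k\|,\qquad e_k=\frac{d_k}{\|d_k\|},\qquad \sigma_k=\alpha_k\|d_k\|,\qquad p_k=-g_k^Te_k .$$

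**REMARK 2.1** The sum $w_{k+1}$ of the last two terms of $d_{k+1}$ in (2.1) is orthogonal to $g_{k+1}$. Therefore

$$g_k^Td_k=-G_k^2,\qquad \|d_k\|\ge G_k,\qquad p_k=\frac{G_k^2}{\|d_k\|}\in(0,G_k], \tag{2.3}$$

and

$$d_{k+1}=-g_{k+1}+w_{k+1},\qquad w_{k+1}=\frac{(g_{k+1}^Ty_k)e_k-(g_{k+1}^Te_k)y_k}{p_k}. \tag{2.4}$$

**REMARK 2.2** If the decreasing sequence $\{f(x_k)\}$ has a finite limit $f_\infty$, then (2.2) gives

$$\delta\sum_{j\ge k}\sigma_j^2\le f(x_k)-f_\infty . \tag{2.5}$$

In particular $\sigma_k\to0$.

## 3. Strong convergence

Throughout this section we make the assumption of Zhang *et al.* (2006).

**ASSUMPTION A** The set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous with constant $L$ on a neighbourhood of $\Omega$.

Then the iterates lie in the compact set $\Omega$, the limit $f_\infty$ is finite, and $G_k\le\bar G:=\max_\Omega\|g\|$. We use Theorem 3.2 of Zhang *et al.* (2006): *under Assumption A, Algorithm 2.1 satisfies* (1.3).

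**DEFINITION 3.1** A stationary point $\bar x$ is *admissible* if at least one of the following holds on some ball centred at $\bar x$.

- **(B1)** The function $f+\frac\ell2\|\cdot\|^2$ is convex for some $\ell<2\delta$.
- **(B2)** The Hessian exists and is Lipschitz continuous, and $-2\delta$ is not an eigenvalue of $\nabla^2f(\bar x)$.
- **(B3)** The third derivative exists and is Lipschitz continuous.

**ASSUMPTION B** Every stationary accumulation point of $\{x_k\}$ is admissible.

The first lemma needs only Assumption A.

**LEMMA 3.2** There is a constant $C_0$ such that, for all $k$,

$$p_k\le C_0\sigma_k,\qquad \frac{G_{k+1}}{p_{k+1}}\le1+2L\frac{\sigma_k}{p_k}. \tag{3.1}$$

*Proof.* Choose $R>0$ so that the Lipschitz condition holds on the set of points within distance $R$ of $\Omega$. If $\alpha_k=1$, then $\sigma_k\ge G_k\ge p_k$. Otherwise a step of length $t=\sigma_k/\rho$ was rejected. If $t\le R$, then

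$$-\delta t^2<f(x_k+te_k)-f(x_k)\le-p_kt+\tfrac L2t^2,$$

so $p_k\le(\delta+L/2)\sigma_k/\rho$. If $t>R$, then $p_k\le\bar G\le\bar G\sigma_k/(\rho R)$. This proves the first inequality.

By (2.4), $\|d_{k+1}\|\le G_{k+1}(1+2L\sigma_k/p_k)$. In view of (2.3), this is the second inequality. □

In Lemmas 3.3–3.5 we also suppose that Assumption B holds. We first localize.

The stationary accumulation points form a compact set. Around each such point $\bar x$, choose an open ball on which one of (B1)–(B3) holds, and call that condition the *type* of the ball. On balls of type (B2) or (B3) put

$$A(x)=\nabla^2f(x)+2\delta I.$$

This matrix is bounded and Lipschitz continuous there. For type (B2), let $\bar c>0$ be the least singular value of $A(\bar x)$, and shrink the ball so that $\|A(x)-A(\bar x)\|\le\bar c/2$ on it.

Select finitely many of these balls such that the concentric open balls of half the radius cover the stationary accumulation points. There are $k_0$ and $\varepsilon_0\in(0,1]$ such that $x_k$ lies in one of the smaller balls whenever $k\ge k_0$ and $G_k\le\varepsilon_0$. Otherwise some stationary accumulation point would lie outside their union. Hence there is $R_0>0$ such that, for all these $k$, the ball $B(x_k,R_0)$ lies in one selected ball. We assign the type of that ball to $k$. All of this remains true if $\varepsilon_0$ is decreased.

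In this section the constants in $O(\cdot)$ and $\lesssim$ depend only on $\delta,\rho,L,C_0$ and the data of $f$ on the selected balls. They do not depend on $k$ or $\varepsilon_0$, or on the numbers $\eta$ and $K$ introduced below. Put

$$S_k=\sigma_k+\sigma_{k+1}+\sigma_{k+2}+\sigma_{k+3}.$$

For a small constant $\eta\in(0,1)$, call $k$ *slow* if

$$k\ge k_0,\qquad G_k\le\varepsilon_0,\qquad S_k\le\eta G_k.$$

For a slow index we abbreviate $G=G_k$, $S=S_k$ and $\lambda=S/G$. Thus $S\le\lambda\le\eta$.

**LEMMA 3.3** Let $\eta$ be sufficiently small and let $k$ be slow. Then $k$ is not of type (B1). For $j\in\{k,k+1\}$ define

$$q_j=e_j^TA(x_j)e_j,\qquad u_j=\frac{y_j}{\sigma_j}+2\delta e_j=\int_0^1A(x_j+s\sigma_je_j)e_j\,ds,\qquad a_j=g_{j+1}^Tu_j .$$

Then

$$p_j\lesssim\lambda^2\sigma_j,\qquad |q_j|\lesssim\sigma_j+\lambda^2, \tag{3.2}$$

$$G_j^2-G_{j+1}^2=-2\sigma_ja_j+O(\sigma_j^2). \tag{3.3}$$

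Moreover, with $b=-g_{k+1}^Te_k$,

$$w_{k+1}=\frac{\sigma_k}{p_k}(a_ke_k+bu_k),\qquad \delta\sigma_k\le b\le3\delta\sigma_k. \tag{3.4}$$

*Proof.* We require $L\eta\le1/2$, $C_0\eta\le1/4$, $4\eta\le\rho$ and $3\eta<\rho R_0$. For $k\le j\le k+3$ we then have

$$G/2\le G_j\le2G,\qquad p_j\le C_0S\le G_j/2.$$

So (3.1) gives

$$\frac{p_j}{\sigma_j}\le\frac{4Lp_{j+1}}{G_{j+1}}\le\frac{8Lp_{j+1}}{G},\qquad j=k,k+1,k+2.$$

Starting from $p_{k+3}\le C_0S$ and going backwards, we obtain

$$p_{k+2}\lesssim\lambda\sigma_{k+2},\qquad p_{k+1}\lesssim\lambda^2\sigma_{k+1},\qquad p_k\lesssim\lambda^3\sigma_k.$$

This proves the first part of (3.2).

If $k$ had type (B1), then

$$-p_k\sigma_k-\tfrac\ell2\sigma_k^2\le f(x_{k+1})-f(x_k)\le-\delta\sigma_k^2.$$

Hence $p_k/\sigma_k\ge\delta-\ell/2>0$, which is impossible for small $\eta$.

For $j\in\{k,k+1\}$ put

$$\phi_j(t)=f(x_j+te_j)-f(x_j)+\delta t^2,\qquad 0\le t\le2S/\rho.$$

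The points involved lie in $B(x_k,R_0)$. Also $2S/\rho\le G/2\le\|d_j\|$, so every length $\rho^{-i}\sigma_j$ with $i\ge1$ in this interval was tried and rejected. Thus

$$\phi_j(\sigma_j)\le0,\qquad \phi_j(\rho^{-i}\sigma_j)>0\quad\text{if } i\ge1\text{ and }\rho^{-i}\sigma_j\le2S/\rho. \tag{3.5}$$

Insert $\phi_j(t)=-p_jt+\frac12q_jt^2+O(t^3)$ at $t=\sigma_j$ and $t=\sigma_j/\rho$. This gives the second part of (3.2).

Next,

$$G_j^2-G_{j+1}^2=\|y_j\|^2-2g_{j+1}^Ty_j,\qquad g_{j+1}^Ty_j=\sigma_j(a_j-2\delta g_{j+1}^Te_j).$$

Since $g_{j+1}^Te_j=-p_j+y_j^Te_j=O(\sigma_j)$, we get (3.3).

Substituting $y_k=\sigma_k(u_k-2\delta e_k)$ in (2.4) gives the formula for $w_{k+1}$. Finally,

$$b=\sigma_k\left(2\delta+p_k/\sigma_k-e_k^Tu_k\right),\qquad e_k^Tu_k=q_k+O(\sigma_k)=O(\lambda).$$

The bounds on $b$ follow for small $\eta$. □

We fix such an $\eta$. By (3.3), $G_k^2-G_{k+1}^2$ can be much larger than $S^2$ only if $a_k$ is negative and $|a_k|$ is much larger than $S$. The next lemma shows that the direction is then reversed.

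**LEMMA 3.4** Let $K$ be a sufficiently large constant. Suppose that $k$ is slow and $a_k\le-KS$. Put

$$\kappa=b/|a_k|,\qquad v=e_k-\kappa u_k,\qquad A_+=A(x_{k+1}).$$

Then $0<\kappa\le1$, $1/2\le\|v\|\le2$, and

$$e_{k+1}=-\frac v{\|v\|}+O(\lambda^3), \tag{3.6}$$

$$\kappa\|u_k\|^2\lesssim|e_k^TA_+e_k|+|q_{k+1}|+\lambda^2. \tag{3.7}$$

*Proof.* We have $0<\kappa\le3\delta/K$ and $\|u_k\|\le L+2\delta$. This gives the bounds on $\kappa$ and $\|v\|$ for large $K$.

By (3.4), $w_{k+1}$ is a positive multiple of $-v$. By (2.3), (2.4) and (3.2),

$$\left\|e_{k+1}-\frac{w_{k+1}}{\|w_{k+1}\|}\right\|\le\frac{2G_{k+1}}{\|d_{k+1}\|}=\frac{2p_{k+1}}{G_{k+1}}\lesssim\lambda^3.$$

This is (3.6).

Since $A_+e_k=u_k+O(\sigma_k)$, there is a constant $C$ with

$$v^TA_+v\le e_k^TA_+e_k-2\kappa\|u_k\|^2+C\kappa\sigma_k\|u_k\|+C\kappa^2\|u_k\|^2.$$

Take $K$ so large that $C\kappa\le1/2$, and use $C\sigma_k\|u_k\|\le\frac12\|u_k\|^2+\frac12C^2\sigma_k^2$. We obtain

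$$\kappa\|u_k\|^2\le e_k^TA_+e_k-v^TA_+v+O(\sigma_k^2).$$

By (3.6), $v^TA_+v=\|v\|^2q_{k+1}+O(\lambda^3)$. Since $\sigma_k\le\lambda$, (3.7) follows. □

We fix such a $K$. The main estimate is the following.

**LEMMA 3.5** Let $\varepsilon_0$ be sufficiently small. For every $k\ge k_0$ with $G_k\le\varepsilon_0$ there is $i\in\{1,2\}$ such that

$$G_k^2-G_{k+i}^2\lesssim S_k^2. \tag{3.8}$$

Here the implied constant may also depend on the fixed numbers $\eta$ and $K$.

*Proof.* If $k$ is not slow, then $G_k^2\le S_k^2/\eta^2$. If $k$ is slow and $a_k>-KS$, then (3.3) gives (3.8) with $i=1$. It remains to treat the situation of Lemma 3.4.

*Case 1: $k$ has type* (B3). For $j\in\{k,k+1\}$ let $T_j=D^3f(x_j)[e_j,e_j,e_j]$. Then

$$\phi_j(t)=-p_jt+\tfrac12q_jt^2+\tfrac16T_jt^3+O(t^4).$$

There is a rejected length $\tau_j\in[2S,2S/\rho]$ of the form appearing in (3.5). From (3.5) and (3.2), for some constant $C$,

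$$q_j+\tfrac13T_j\sigma_j\le C\lambda^2,\qquad q_j+\tfrac13T_j\tau_j\ge-C\lambda^2. \tag{3.9}$$

Subtracting, and using $\tau_j-\sigma_j\ge S$, we get

$$ST_j\ge-6C\lambda^2,\qquad j=k,k+1. \tag{3.10}$$

On the other hand, (3.6) gives $\|e_{k+1}+e_k\|\lesssim\kappa\|u_k\|+\lambda^3$. The cubic form is odd in the direction and Lipschitz continuous in the base point. Hence

$$|T_k+T_{k+1}|\lesssim S+\kappa\|u_k\|+\lambda^3. \tag{3.11}$$

Put $W=\lambda^2+S\kappa\|u_k\|$. Together, (3.10) and (3.11) give $S|T_j|\lesssim W$ for both values of $j$. Then (3.9) gives $|q_j|\lesssim W$. Also

$$e_k^TA_+e_k=q_k+\sigma_kT_k+O(\sigma_k^2)=O(W).$$

So (3.7) yields, for some constant $C'$,

$$\kappa\|u_k\|^2\le C'\lambda^2+C'S\kappa\|u_k\|\le C'\lambda^2+\tfrac12\kappa\|u_k\|^2+\tfrac12C'^2\kappa S^2.$$

Since $\kappa\le1$ and $S\le\lambda$, it follows that $\kappa\|u_k\|^2\lesssim\lambda^2$. By (3.4) and $|a_k|\le2G\|u_k\|$,

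$$\sigma_k|a_k|\le\frac{b|a_k|}\delta=\frac{\kappa a_k^2}\delta\le\frac{4G^2}\delta\,\kappa\|u_k\|^2\lesssim G^2\lambda^2=S^2.$$

Now (3.3) gives (3.8) with $i=1$.

*Case 2: $k$ has type* (B2). Here $\|u_k\|\ge\bar c/2$ and $e_k^TA_+e_k=q_k+O(\sigma_k)$. So (3.7) and (3.2) give

$$\kappa\lesssim\sigma_k+\sigma_{k+1}+\lambda^2. \tag{3.12}$$

Since $\delta\sigma_k\le\kappa|a_k|$ and $|a_k|\lesssim G$, there is a constant $C_1$ with

$$\sigma_k\le C_1G(\sigma_k+\sigma_{k+1}+\lambda^2).$$

We decrease $\varepsilon_0$ so that $C_1\varepsilon_0\le1/6$.

If $\sigma_{k+1}\le2\sigma_k$, the last inequality gives $\sigma_k\le2C_1G\lambda^2$. Then $\sigma_k|a_k|\lesssim G^2\lambda^2=S^2$, and (3.8) holds with $i=1$.

Suppose that $\sigma_{k+1}>2\sigma_k$. By (3.6) and (3.12),

$$u_{k+1}=A_+e_{k+1}+O(S)=-\frac{u_k}{\|v\|}+O(S+\lambda^2).$$

Since $g_{k+2}=g_{k+1}+O(S)$ and $G\lambda^2\le S$, we obtain $a_{k+1}=|a_k|/\|v\|+O(S)$. Add (3.3) for $j=k$ and $j=k+1$, and use $\|v\|\le2$:

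$$G_k^2-G_{k+2}^2\le(2\sigma_k-\sigma_{k+1})|a_k|+O(S^2)\lesssim S^2.$$

This is (3.8) with $i=2$. □

We can now prove the main result.

**THEOREM 3.6** Let Assumptions A and B hold. Then there is a constant $C$ such that the iterates of Algorithm 2.1 satisfy

$$\|g_k\|^2\le C\,\bigl(f(x_k)-f_\infty\bigr)\qquad\text{for all }k. \tag{3.13}$$

In particular, $\lim_{k\to\infty}\|g_k\|=0$.

*Proof.* Put $V_k=\min\{G_k^2,\varepsilon_0^2/4\}$. We claim that there is a constant $C_2$ such that each $k\ge k_0$ has an $i(k)\in\{1,2\}$ with

$$V_k-V_{k+i(k)}\le C_2S_k^2. \tag{3.14}$$

If $G_k\le\varepsilon_0$, this follows from Lemma 3.5, because $V_k-V_{k+i}\le\max\{0,G_k^2-G_{k+i}^2\}$. If $G_k>\varepsilon_0$, take $i(k)=1$. Then either $V_{k+1}=V_k$, or $L\sigma_k\ge G_k-G_{k+1}\ge\varepsilon_0/2$ and so $V_k\le L^2\sigma_k^2$. This proves the claim.

Fix $k\ge k_0$, and define $l_0=k$ and $l_{r+1}=l_r+i(l_r)$. The gaps in this sequence are at most two, and $|G_{j+1}-G_j|\le L\sigma_j\to0$. So (1.3) implies $\liminf_rV_{l_r}=0$. Summing (3.14) along $\{l_r\}$ and using (2.5), we find

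$$V_k\le C_2\sum_{j\ge k}S_j^2\le16C_2\sum_{j\ge k}\sigma_j^2\le\frac{16C_2}\delta\bigl(f(x_k)-f_\infty\bigr).$$

Since $G_k^2\le\max\{1,4\bar G^2/\varepsilon_0^2\}V_k$, this proves (3.13) for $k\ge k_0$. For the finitely many other indices we have $f(x_k)>f_\infty$, so it is enough to enlarge $C$. □

**COROLLARY 3.7** Let $\Omega$ be bounded.

1. Suppose that $f$ has a locally Lipschitz third derivative, for example $f\in C^4$. Then (3.13) and (1.4) hold for all $\delta,\rho\in(0,1)$. If the set of stationary points in $\Omega$ is also totally disconnected, then $\{x_k\}$ converges to one of them.
2. Suppose that $f$ has a locally Lipschitz Hessian and at most countably many stationary points in $\Omega$. Then, for every $\rho$ and all but countably many $\delta$, (3.13) holds and $\{x_k\}$ converges to a stationary point.

*Proof.* In both cases $f\in C^2$, so Assumption A holds. In the first case every stationary point satisfies (B3). In the second, every stationary point in $\Omega$ satisfies (B2) unless $\delta$ belongs to a countable set. So Theorem 3.6 applies.

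A bounded sequence with $\|x_{k+1}-x_k\|\to0$ has a connected set of accumulation points. Here that set consists of stationary points. It is therefore a single point when the stationary set is totally disconnected, and in particular when it is countable. □

**REMARK 3.1** The right-hand side of (3.13) cannot be replaced by $o(f(x_k)-f_\infty)$. For $f(x)=x^2/4$ on $\mathbb R$ and $x_0\ne0$, the run is infinite and $|g_k|^2=f(x_k)-f_\infty$.

## 4. A counterexample

We show that Assumption B cannot be deleted from Theorem 3.6. We prescribe the iterates and gradients first and fit a function afterwards. This is the approach of Powell (1984); see Tao (2026) for a recent use of Whitney jets in this way. We need two classical facts about a non-empty compact set $X\subset\mathbb R^n$.

**Extension** (Whitney, 1934; Stein, 1970, Chapter VI, Theorem 4). Suppose that $\varphi:X\to\mathbb R$ and $\psi:X\to\mathbb R^n$ satisfy

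$$\|\psi(x)-\psi(z)\|\le C\|x-z\|,\qquad|\varphi(x)-\varphi(z)-\psi(z)^T(x-z)|\le C\|x-z\|^2 \tag{4.1}$$

for all $x,z\in X$. Then there is a bounded function $F$ on $\mathbb R^n$ with Lipschitz gradient such that $F=\varphi$ and $\nabla F=\psi$ on $X$.

**Regularized distance** (Stein, 1970, Chapter VI, Theorem 2). There is a function $\Delta$, bounded above and below by positive multiples of $\operatorname{dist}(\cdot,X)$ and smooth off $X$, whose derivatives of order $r$ are $O(\operatorname{dist}(\cdot,X)^{1-r})$. Consequently $\Delta^2$ has a Lipschitz gradient on $\mathbb R^n$, and both $\Delta^2$ and its gradient vanish on $X$.

Let $E_1,E_2,E_3$ be the standard basis of $\mathbb R^3$. All iterates will lie in the plane spanned by $E_1$ and $E_2$. Let $P$ be the orthogonal projection onto that plane.

We say that a pair $(g,d)$ has the *form* $(e,\nu,\gamma,p)$ if $e\in\{\pm E_1,\pm E_2\}$, $\nu$ is a unit vector orthogonal to $e$, $p>0$, and

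$$g=\gamma\nu-pe,\qquad d=\frac{\|g\|^2}p\,e .$$

Then $\|d\|\ge\|g\|\ge|\gamma|$. For $\gamma\ne0$ we put $m=p/|\gamma|$. Given the next gradient $g^+$, formula (2.1) reads

$$d^+=-(1+\theta)g^++\theta g+\beta d,\qquad\theta=\frac{e^Tg^+}p, \tag{4.2}$$

and it implies $(g^+)^Td^+=-\|g^+\|^2$.

**LEMMA 4.1** Let $(g,d)$ have the form $(e,\nu,\gamma,p)$, and let $\gamma^+\notin\{0,\gamma\}$. Put

$$p'=\frac{p\gamma^+}{\gamma^+-\gamma},\qquad g^+=\gamma^+\nu-p'e.$$

Then $(g^+,d^+)$ has the form $(\operatorname{sign}(p')e,\nu,\gamma^+,|p'|)$, and $m^+=p/|\gamma^+-\gamma|$. The direction is reversed exactly when $\gamma^+$ lies between $0$ and $\gamma$.

*Proof.* We have $\theta=-\gamma^+/(\gamma^+-\gamma)$. The vector $d^+$ lies in the span of $\nu$ and $e$, and its $\nu$-component is $-\gamma^+-\theta(\gamma^+-\gamma)=0$. The identity $(g^+)^Td^+=-\|g^+\|^2$ now gives $d^+=(\|g^+\|^2/p')e$. The assertions follow. □

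**LEMMA 4.2** Let $(g,d)$ have the form $(e,\nu,\gamma,p)$ with $\|\nu-E_3\|\le1/4$ and $m\le1/4$. Let $e^+\in\{\pm E_1,\pm E_2\}$ be orthogonal to $e$. Then $g^+$ can be chosen so that $(g^+,d^+)$ has a form $(e^+,\nu^+,\gamma^+,p^+)$ with

$$|\gamma|/4\le|\gamma^+|\le|\gamma|,\qquad m^+\le2,\qquad\|\nu^+-E_3\|\le4m.$$

*Proof.* Put $\Gamma=g^TE_3$ and $\chi=g^Te^+$. Then $\frac34|\gamma|\le|\Gamma|\le|\gamma|$ and $|\chi|\le|\gamma|/4$. Define $\gamma^+$, the unit vector $\nu^+$ and $p^+>0$ by

$$\gamma^+\nu^+=\tfrac12\Gamma E_3+pe,\qquad E_3^T\nu^+>0,\qquad p^+(p^++\chi)=(\gamma^+)^2.$$

The bounds on $\gamma^+$ follow from $(\gamma^+)^2=\Gamma^2/4+p^2$. Also $\|\nu^+-E_3\|\le2p/|\Gamma|\le4m$ and $p^+\le|\gamma^+|+|\chi|\le2|\gamma^+|$.

Take $g^+=\gamma^+\nu^+-p^+e^+$. Then $\theta=1$, so (4.2) gives $E_3^Td^+=0$ and $(e^+)^Td^+=2p^++\chi=\|g^+\|^2/p^+$. The identity $(g^+)^Td^+=-\|g^+\|^2$ then forces $p\,e^Td^+=0$. □

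**Parameters.** Fix $\delta,\rho\in(0,1)$. Choose $0<\zeta\le\min\{1/6,1-\rho\}$ so small that, with $Q=(1+\zeta)^2/(1-\zeta)^2$,

$$\vartheta:=\max\left\{\rho^2,\frac{2Q}{2+\rho}\right\}+\zeta^2(Q+4)<1. \tag{4.3}$$

Let $h_j=4^{-j}h_0$, where $h_0>0$ is a sufficiently small absolute constant. In this section, implied constants depend only on $\delta$, $\rho$ and $\zeta$.

**Steps.** The path consists of legs $\mathcal H_0,\mathcal V_0,\mathcal H_1,\mathcal V_1,\dots$. The leg $\mathcal H_j$ has direction $(-1)^jE_1$, and $\mathcal V_j$ has direction $-E_2$. A step is *forward* if it points in the direction of its leg, and *backward* otherwise.

At step $k$ we choose a *mesh* $\mu_k\le\|d_k\|$. We let $\sigma_k$ be the unique number $\rho^i\|d_k\|$, $i\ge0$, in $(\rho\mu_k,\mu_k]$. We then set $x_{k+1}=x_k+\sigma_ke_k$ and prescribe $g_{k+1}$. Four kinds of move are used on $\mathcal H_j$ and $\mathcal V_j$. In the first three, the new gradient comes from Lemma 4.1.

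- A *quiet step with ratio* $\omega\in[1/2,2]$ has $\mu_k=|\gamma_k|$ and $\gamma_{k+1}=-\omega\gamma_k$. It keeps the direction and multiplies $m$ by $1/(1+\omega)\le2/3$.
- A *rising step* is used when $|\gamma_k|\ge h_j$. It has $\mu_k=h_j$ and $\gamma_{k+1}=|\gamma_k|+\sigma_k$. It keeps the direction.
- A *falling pair* is used when $\gamma_k>2h_j$. It has
$$\mu_k=h_j,\quad\gamma_{k+1}=\gamma_k-\sigma_k/2,\qquad\mu_{k+1}=\zeta\rho h_j,\quad\gamma_{k+2}=\gamma_k-\sigma_k+\sigma_{k+1}.$$
Since $\sigma_{k+1}<\zeta\sigma_k$, each of the two steps lowers $\gamma$ by at least $\rho h_j/4$, and $\gamma_{k+2}>h_j$. Both steps therefore reverse the direction, and step $k+1$ is backward.
- A *corner step* has $\mu_k=|\gamma_k|=h_j$. It ends the leg, and Lemma 4.2 turns the direction into that of the next leg.

In all four cases $\mu_k\le|\gamma_k|\le\|d_k\|$ at each step.

**The path.** Start with $x_0=(-2,1,0)$ and $g_0=-d_0=-h_0E_1$. This pair has the form $(E_1,E_3,0,h_0)$. The first step of $\mathcal H_0$ has mesh $h_0$ and uses Lemma 4.1 with $\gamma_1=h_0$, so $m_1=1$.

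After this step, and at the start of every later leg $\mathcal H_j$ or $\mathcal V_j$, we shall have

$$0<|\gamma|\le4h_j,\qquad m\le2,\qquad\|\nu-E_3\|\le h_j. \tag{4.4}$$

From such a state we first perform a *preparation*. It consists of $J\ge2$ quiet steps with ratio $1/2$, followed by quiet steps with ratio $\min\{2,h_j/|\gamma_k|\}$ until $|\gamma|=h_j$. Its total length is at most $10h_j$, whatever $J$ is. We choose $J$ so large that at its end

$$m\le\frac{h_j}{16}\left(\frac{\rho h_j}8\right)^{6/(\rho h_j)}. \tag{4.5}$$

On $\mathcal H_j$, write $\xi=(-1)^jE_1^Tx$. After the preparation we take, in order:

1. quiet steps with ratio $1$ until $\xi\ge-1$;
2. rising steps until $\xi\ge0$;
3. falling pairs until $\gamma\le2h_j$;
4. one quiet step with ratio $h_j/\gamma$, and then quiet steps with ratio $1$ until $\xi\ge2$;
5. a corner step.

On $\mathcal V_j$, after the preparation, we take quiet steps with ratio $1$ until $E_2^Tx\le2^{-j-1}$, and then a corner step.

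Stage 2 starts with $\xi\in[-1,-1+h_j)$ and ends with $\xi\in[0,h_j)$. At its end, therefore,

$$1<\gamma<1+2h_j. \tag{4.6}$$

Stages 2 and 3 contain at most $6/(\rho h_j)$ steps. Each of them multiplies $m$ by $|\gamma_k|/|\gamma_{k+1}-\gamma_k|\le8/(\rho h_j)$. By (4.5), on either kind of leg we have $m\le h_j/16$ from the end of the preparation to the start of the corner step. So Lemma 4.2 applies, and it gives (4.4) for the next leg. The construction thus continues indefinitely.

**Properties of the path.** We identify a leg with the segment that it covers.

(P1) Up to errors of at most an absolute constant times $h_j$, the legs $\mathcal H_j$ and $\mathcal V_j$ are the segments
$$[-2,2]\times\{2^{-j}\}\times\{0\}\quad\text{and}\quad\{2(-1)^j\}\times[2^{-j-1},2^{-j}]\times\{0\}.$$
For small $h_0$, each is therefore at distance at least $2^{-j-3}$ from all later legs except the next one. Their steps have length at most $4h_j$.

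(P2) A backward step lies between two forward steps of the same leg, and is at most $\zeta$ times as long as either. Successive forward steps of a leg have length ratio in $[\rho/2,2/\rho]$. For all $k$, $\sigma_{k+1}\lesssim\sigma_k$.

(P3) For all $k$, we have $\|g_{k+1}-g_k\|\lesssim\sigma_k$ and $\|Pg_k\|\lesssim\sigma_k$. Indeed, for the first step and for quiet and corner steps, both $g_k$ and $g_{k+1}$ are $O(\mu_k)$. In stages 2 and 3, the vector $\nu$ is constant, $|\gamma|\le2$ and $\sigma_k\ge\zeta\rho^2h_j$, while $\|P\nu\|$, $p$ and the changes in $\gamma$ are $O(h_j)$.

(P4) Let $\Theta(x)=\max\{0,1-|E_1^Tx|\}$. On $\mathcal H_j$ and $\mathcal V_j$ we have $g_k=\Theta(x_k)E_3+O(h_j)$. Indeed, $|\gamma|-\xi$ is constant in stage 2, a falling pair preserves $\gamma+\xi$, and $|\gamma|\le4h_j$ elsewhere.

Finally, prescribe the function values

$$f_k=\delta\sum_{i\ge k}\sigma_i^2 .$$

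**LEMMA 4.3** The numbers $f_k$ are finite, and for all $k\ne l$,

$$\sigma_l\lesssim\|x_k-x_l\|,\qquad\|g_k-g_l\|\lesssim\|x_k-x_l\|,\qquad|f_k-f_l|\lesssim\|x_k-x_l\|^2. \tag{4.7}$$

Moreover, if $z=x_k+te_k$ with $t\ge\sigma_k/\rho$, and $\|z-x_l\|<\zeta t$, then

$$f_k-f_l\le\vartheta\delta t^2. \tag{4.8}$$

*Proof.* Call a pair $k<l$ *near* if steps $k$ and $l-1$ belong to the same leg or to consecutive legs. Call it *far* otherwise.

Consider a string of consecutive steps on one leg. Unless it is a single backward step, its backward length is at most $2\zeta\le1/3$ times its forward length, by (P2). In all cases, its total length is at most twice its displacement. Consecutive legs are perpendicular, so for a near pair

$$\sum_{i=k}^{l-1}\sigma_i\le3\|x_k-x_l\|. \tag{4.9}$$

Each leg has total step length at most $10$. If step $k$ belongs to $\mathcal H_j$ or $\mathcal V_j$, it follows that $\sum_{i\ge k}\sigma_i^2\le80\sum_{r\ge j}h_r\le107h_j$. Thus $f_k$ is finite. For a far pair and small $h_0$, (P1) gives

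$$\sum_{i\ge k}\sigma_i^2\le\tfrac18\|x_k-x_l\|^2,\qquad h_j\le\|x_k-x_l\|. \tag{4.10}$$

For near pairs, (4.7) follows in both orders of the indices from (4.9), (P2) and (P3). For far pairs it follows from (4.10), (P1) and (P4).

We turn to (4.8). It is trivial for $l\le k$, so let $l>k$. Note that $\|x_l-x_k\|\le(1+\zeta)t\le2t$. For a far pair, (4.10) gives $f_k-f_l\le\delta t^2/2\le\vartheta\delta t^2$.

Let the pair be near. If step $k$ were backward, (P2) would give $e_k^T(x_l-x_k)\le\sigma_k$. Then $\|z-x_l\|\ge t-\sigma_k\ge(1-\rho)t\ge\zeta t$, contrary to the hypothesis. So step $k$ is forward.

Among steps $k,\dots,l-1$, consider those on the leg of step $k$, and let $\Lambda$ be their total forward length. Each backward step among them is preceded by a forward one, so their total backward length is at most $\zeta\Lambda$. Hence $(1-\zeta)\Lambda\le(1+\zeta)t$, that is, $\Lambda^2\le Qt^2$. We bound $\sum_{i=k}^{l-1}\sigma_i^2$ in three parts.

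- If there is just one forward step on this leg, it contributes $\sigma_k^2\le\rho^2t^2$. If there are several, the longest is at most $2\Lambda/(2+\rho)$ by (P2), so they contribute at most $2Qt^2/(2+\rho)$.
- The backward steps on this leg contribute at most $\zeta^2Qt^2$.
- The steps on the next leg have displacement at most $\|z-x_l\|<\zeta t$. Their total length is at most $2\zeta t$, so they contribute at most $4\zeta^2t^2$.

Adding these bounds and using (4.3) proves (4.8). □

**THEOREM 4.4** For all $\delta,\rho\in(0,1)$ there are a coercive function $f:\mathbb R^3\to\mathbb R$ with globally Lipschitz gradient and a point $x_0$ such that Algorithm 2.1 satisfies

$$\limsup_{k\to\infty}\|g_k\|\ge1 .$$

In particular, Assumption A holds and $\{x_k\}$ has a non-stationary accumulation point.

*Proof.* Let $X$ be the closure of the set of points constructed above. It is compact. By (P3) and (4.7),

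$$|g_l^T(x_k-x_l)|\le\|Pg_l\|\,\|x_k-x_l\|\lesssim\|x_k-x_l\|^2.$$

Together with (4.7), this shows that the data $(f_k,g_k)$ satisfy (4.1). They extend by continuity to $X$ and still satisfy (4.1) there. Let $F$ be the extension to $\mathbb R^3$, and put

$$f=F+M\Delta^2,$$

with $M>0$ to be chosen. Then $f$ is coercive and has a Lipschitz gradient. Also $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.

The step of length $\sigma_k$ satisfies (2.2) with equality. It remains to show that all longer trial steps are rejected. Let $z=x_k+te_k$ with $t\ge\sigma_k/\rho$. We prove that

$$f(z)>f_k-\delta t^2. \tag{4.11}$$

Let $c\in(0,\zeta]$. The positive constants $C_3,C_4,c_5$ below do not depend on $k$, $t$, $c$ or $M$.

Suppose that $\operatorname{dist}(z,X)<ct$. Choose $l$ with $\|z-x_l\|<ct$. Then $l\ne k$, so $\|Pg_l\|\lesssim\sigma_l\lesssim\|x_l-x_k\|\le2t$. Both $z$ and $x_l$ lie in the plane of the iterates. By the Lipschitz continuity of $\nabla F$ and (4.8),

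$$f(z)\ge F(z)\ge f_l-C_3ct^2\ge f_k-(\vartheta\delta+C_3c)t^2.$$

We fix $c$ so that $C_3c<(1-\vartheta)\delta$. Then (4.11) holds.

Suppose instead that $\operatorname{dist}(z,X)\ge ct$. Since $|g_k^Te_k|\le\|Pg_k\|\lesssim\sigma_k\le t$, we have

$$f(z)\ge f_k-C_4t^2+Mc_5c^2t^2.$$

We fix $M\ge C_4/(c_5c^2)$. Then (4.11) holds again.

By induction on $k$, Algorithm 2.1 applied to $f$ from $x_0$ produces exactly the constructed directions and iterates. By (4.6), every leg $\mathcal H_j$ contains an iterate with $\|g_k\|\ge|\gamma_k|>1$. □

**REMARK 4.1** Adding the squares of further variables, which start at zero, gives the same conclusion in every dimension $n\ge3$. We do not claim that (B1)–(B3) are the weakest sufficient conditions. In particular, our results do not decide whether (1.4) holds for all $C^2$ functions, or all $C^3$ functions, with a bounded level set.
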